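\documentclass[a4paper, 12pt]{article}

\usepackage[margin=2.1cm]{geometry}
\usepackage{amsmath, amssymb, amsthm, stmaryrd}
\usepackage[T1]{fontenc}
\usepackage{enumitem}
\usepackage[colorlinks, citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\DeclareMathOperator{\Real}{Re}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\id}{Id}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\X}{\mathsf X}
\newcommand{\U}{\mathcal U}
\newcommand{\I}{\mathcal I}
\numberwithin{equation}{section}
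\setlist[enumerate, 1]{label={\textnormal{(\alph*)}}}

\begin{document}

\title{A sharp bound on the accessibility time of analytic delay equations and semilinear hyperbolic systems at an equilibrium}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider real-analytic, time-invariant control systems with finite memory, started at an equilibrium and driven by small controls. The class contains difference, retarded, and neutral equations with arbitrary discrete or distributed delays, and one-dimensional semilinear hyperbolic systems with nonvanishing speeds. Let $T_\ast$ be the sum, over the components of the state, of their largest delays or of their travel times. We prove that whatever is accessible in some time is accessible in every time $T > T_\ast$. More precisely, for every analytic map from the infinite-dimensional state space to $\R^q$, the generic rank of its dependence on the control is the same for all $T > T_\ast$. For an equation in $\R^d$ with delays at most $r$, we deduce that, if small controls reach an open set of values $x(T)$ for some $T$, then they do so for every $T > (d-1)r$. These bounds are sharp and coincide with those of the linear theory, although no controllability of the linearization is assumed and the control may act only at arbitrarily high order. They fail for $\mathcal C^\infty$ systems and for initial states that are not equilibria.
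\end{abstract}

\noindent\emph{Keywords.} Accessibility, minimal time, nonlinear delay equations, hyperbolic systems, Volterra series, theorem of supports.

\paragraph*{Notations}

The set $\N$ contains $0$. For $\alpha \in \N^p$ we write $|\alpha| = \alpha_1 + \dots + \alpha_p$, and families indexed by $\N^p$ are extended by zero to $\mathbb Z^p$. For $a \in \R$ we set $a_\pm = \max(\pm a, 0)$. The Laplace transform of a distribution $\kappa$ on $\R^n$ is $\widehat\kappa(s) = \langle \kappa, e^{-s \cdot t}\rangle$.

An \emph{analytic germ} between real Banach spaces is a series $\sum_n \Phi_n(v, \dotsc, v)$, where the $\Phi_n$ are symmetric $n$-linear maps whose norms grow at most geometrically. Its extension to the complexified spaces is denoted by the same letter. The first nonzero homogeneous term of a nonzero germ $\Phi$ is its \emph{leading form}, and the degree of that term is $\ord \Phi$. We set $\ord 0 = +\infty$. The \emph{rank} of a germ with values in $\R^q$ is the largest rank of its differential on a small ball around $0$. By analyticity, it does not depend on the ball.

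\section{Introduction}
\label{SecIntro}

This paper bounds the time that a control needs in order to act on the nonlinear system
\begin{equation}
\label{Delay}
\dot z(t) = f(z(t), x_t, u(t)), \qquad x(t) = g(z(t), x_t, u(t)).
\end{equation}
Here $z(t) \in \R^k$, $x(t) \in \R^d$, the control $u(t)$ belongs to $\R^m$, and $x_t$ collects the histories $\theta \mapsto x_i(t + \theta)$, $\theta \in [-r_i, 0]$, for given $r_1, \dotsc, r_d > 0$. The maps $f$ and $g$ are analytic functionals, so the delays may be discrete or distributed. The case $k = 0$ gives difference equations, $g = z$ gives retarded equations, and $g = z + g_0(x_t)$ gives neutral equations. We treat in parallel the semilinear hyperbolic system
\begin{equation}
\label{Hyp}
\partial_t v + c(\zeta)\, \partial_\zeta v = F(\zeta, v, u(t)), \quad \zeta \in [0, 1], \qquad v^{\mathrm{in}}(t) = G(v^{\mathrm{out}}(t), u(t)),
\end{equation}
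where $v(t, \zeta) \in \R^d$, the speeds in $c = \diag(c_1, \dotsc, c_d)$ do not vanish, and $v_i^{\mathrm{in}}$, $v_i^{\mathrm{out}}$ are the values of $v_i$ at the endpoints where its characteristics enter and leave $[0, 1]$. Systems on finite networks take this form once their edges are rescaled. We define the \emph{total memory} of these systems by
\begin{equation}
\label{Memory}
T_\ast = \sum_{i=1}^d r_i \quad \text{for \eqref{Delay}}, \qquad T_\ast = \sum_{i=1}^d \int_0^1 \frac{d\zeta}{|c_i(\zeta)|} \quad \text{for \eqref{Hyp}}.
\end{equation}

For linear systems, it is known that waiting longer than the total memory does not help. Mazanti \cite{Mazanti} considered the equation $x(t) = \sum_{j=1}^N A_j x(t - \Lambda_j) + B u(t)$ with arbitrary delays. He proved that, if the value $x(T)$ can be steered freely for some $T$, then the infimum of such times is at most $(d-1)\Lambda_{\max}$. Controllability of the whole history was then studied in \cite{CMS}. Chitour, Fueyo, Mazanti, and Sigalotti showed that the reachable space stops growing at time $d \Lambda_{\max}$ \cite{CFMS}, and at time $T_\ast$ for linear hyperbolic systems with diagonal source terms \cite{CFMSHyp}. Bounds for distributed delays are given in \cite{FueyoA, FueyoB}, the second of which builds on \cite{Kamen}. For retarded and neutral equations, results of this kind go back to Henry's theorem on small solutions \cite{Henry} and to \cite{BJL, Salamon}. Such bounds reduce a question about all times to a question about one time known in advance.

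For nonlinear systems, analogous facts are classical when the state has finite dimension. Strong accessibility of an analytic ordinary differential equation does not depend on time \cite{SJ}. For polynomial discrete-time systems started at an equilibrium, the Zariski closures of the reachable sets stabilize within a number of steps bounded by the dimension \cite{Sontag}. Accessibility of nonlinear equations with commensurable delays, defined as the absence of autonomous elements, is studied in \cite{Marquez, CM}, and partial characterizations of accessibility of the value $x(T)$ are obtained in \cite{CMACC, GC}. We are not aware of an earlier bound on the accessibility time of \eqref{Delay} or \eqref{Hyp} that is independent of the nonlinearity. The usual arguments do not provide one. There is no finite dimension to count, and applying the linear bound to the successive variational equations gives a time that grows with the order of the variation.

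Our main result, Theorem \ref{TheoMain}, is that the linear bound nevertheless persists. Start \eqref{Delay} or \eqref{Hyp} at an equilibrium, under the analyticity and well-posedness assumptions of Section \ref{SecWellPosed}, and let $h$ be any analytic map from the state space to $\R^q$. For instance, $h$ may consist of finitely many point values or Fourier coefficients of the state. Then the rank of the map that sends a small control to the value of $h$ at time $T$ is the same for all $T > T_\ast$. When $q = 1$, so is the order at which the control first acts on $h$. In particular, the bound $(d-1)\Lambda_{\max}$ of \cite{Mazanti} holds for the accessibility of $x(T)$ from an equilibrium in analytic difference, retarded, and neutral equations (Corollary \ref{CoroRelative}). These results concern accessibility, not controllability: the reachable sets themselves may grow forever (Example \ref{ExplSmooth}).

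The proof first reduces the statement on ranks to one on the first nonzero Volterra kernel of a scalar output. To study that kernel, we linearize along a sum of exponential controls. Keeping $n$ harmonics gives a linear time-invariant system with total memory $n T_\ast$. If the kernel is silent up to time $T$, then almost every harmonic uses an amount $T$ of that memory, and hence $T \leq T_\ast$. The amounts are measured by slopes of Newton polygons. Each level of harmonics is seen at a different place on these polygons, and concavity allows the contributions to be added.

The paper is organized as follows. Section \ref{SecWellPosed} states the assumptions and constructs the end-point map. Section \ref{SecCriteria} characterizes accessibility in terms of ranks and leading forms. Section \ref{SecExp} studies the response to exponential controls. Section \ref{SecMinTime} proves the bound, derives its consequences, and shows by examples that it is sharp and that it needs both analyticity and an equilibrium.

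\section{Well-posedness and end-point map}
\label{SecWellPosed}

The following assumptions are in force throughout the paper.

\begin{enumerate}[label=\textnormal{(H\arabic*)}]
\item For \eqref{Delay}, the state is $\xi(t) = (z(t), x_t)$, which belongs to $\X = \R^k \times \prod_{i=1}^d \mathcal C([-r_i, 0], \R)$. The maps $f$ and $g$ are analytic germs on $\X \times \R^m$ vanishing at $0$. The measures that represent the differential of $g$ at $0$ with respect to $x_t$ have no atom at $\theta = 0$.
\item For \eqref{Hyp}, the state is $\xi(t) = v(t, \cdot)$, which belongs to $\X = \mathcal C([0, 1], \R^d)$. The $c_i$ are continuous and have no zero. The maps $(v, u) \mapsto F(\cdot, v, u) \in \X$ and $G$ are analytic germs on $\R^d \times \R^m$ vanishing at $0$.
\end{enumerate}

In order to compare different durations, we always read the state at time $0$ and let the control start at time $-T$. For a Banach space $V$ and $\sigma > 0$, let $\mathcal C_\sigma(V)$ be the space of continuous $\varphi: (-\infty, 0] \to V$ such that $e^{-\sigma t}\varphi(t) \to 0$ as $t \to -\infty$, with the norm $\sup_t e^{-\sigma t}\|\varphi(t)\|$. We set
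\[
\U = \U_\infty = \mathcal C_\sigma(\R^m), \qquad \U_T = \{u \in \U \mid u = 0 \text{ on } (-\infty, -T]\}.
\]
The union of the spaces $\U_T$, $T < +\infty$, is dense in $\U$.

Solutions are understood in integrated form. The first equation of \eqref{Delay} means that $z(t) = \int_{-\infty}^t f(\xi(t'), u(t'))\, dt'$. For \eqref{Hyp}, let $\zeta_i^{\mathrm{in}}$ be $0$ if $c_i > 0$ and $1$ otherwise, and let $\tau_i(\zeta) = \int_{\zeta_i^{\mathrm{in}}}^\zeta d\eta / c_i(\eta)$. We require that
\[
v_i(t + \tau_i(\zeta), \zeta) = G_i(v^{\mathrm{out}}(t), u(t)) + \int_{\zeta_i^{\mathrm{in}}}^\zeta F_i\bigl(\eta, v(t + \tau_i(\eta), \eta), u(t + \tau_i(\eta))\bigr) \frac{d\eta}{c_i(\eta)}
\]
whenever $t + \tau_i(\zeta) \leq 0$.

\begin{proposition}
\label{PropWellPosed}
Let $\sigma$ be large enough. For every small $u \in \U$, the system has a unique small solution $\xi \in \mathcal C_\sigma(\X)$, which depends analytically on $u$. The end-point map $E: u \mapsto \xi(0)$ satisfies $E(0) = 0$ and
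\begin{equation}
\label{Invariance}
\xi(t) = E(u(t + \cdot)), \qquad t \leq 0.
\end{equation}
Moreover, the uncontrolled system linearized at $0$ has no nonzero solution in $\mathcal C_\sigma(\X)$.
\end{proposition}

\begin{proof}
The norm of $\mathcal C_\sigma$ dominates the supremum norm. Hence composition with an analytic germ vanishing at $0$ is an analytic germ between the corresponding spaces $\mathcal C_\sigma$. The integrated equations are thus an analytic fixed point problem for $(z, x)$, or for $v$. Let $K$ be the differential at $0$ of its right-hand side with respect to the unknown, and let $\sigma \to +\infty$.

For \eqref{Delay}, the two blocks of $K$ in the equation for $z$ have norm $O(1/\sigma)$. In the equation for $x$, the block acting on $z$ is bounded, and the block acting on $x$ tends to $0$ because there is no atom at $0$. For \eqref{Hyp}, $K$ is the sum of an integral term of norm $O(1/\sigma)$ and of a bounded boundary term whose square is exponentially small. In both cases $\|K^2\| \to 0$. Therefore $\id - K$ is invertible for large $\sigma$, which gives the last assertion, and the analytic implicit function theorem applies. For $t \leq 0$, the shift $\varphi \mapsto \varphi(t + \cdot)$ does not increase norms and commutes with the equations, so \eqref{Invariance} follows from uniqueness.
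\end{proof}

We fix such a $\sigma$. If $u \in \U_T$, then $\xi(t) = 0$ for $t \leq -T$ by \eqref{Invariance}, so $E(u)$ is a state reached from the equilibrium in time $T$.

\begin{definition}
An \emph{observable} is an analytic germ $h: \X \to \R^q$ with $h(0) = 0$. Let $T \in (0, +\infty]$.
\begin{enumerate}
\item We denote by $\rk_T h$ the rank of the restriction of $h \circ E$ to $\U_T$. When $q = 1$, we denote its order by $\ord_T h$.
\item The system is \emph{accessible through $h$} in time $T$ if the image under $h \circ E$ of every neighborhood of $0$ in $\U_T$ has nonempty interior in $\R^q$.
\item System \eqref{Delay} is \emph{relatively accessible} in time $T$ if it is accessible in time $T$ through the observable $\xi(t) \mapsto x(t) \in \R^d$.
\end{enumerate}
\end{definition}

Since the spaces $\U_T$ increase with $T$, the rank $\rk_T h$ is nondecreasing and the order $\ord_T h$ is nonincreasing.

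\section{Accessibility criteria}
\label{SecCriteria}

Sard's theorem is not available on $\U_T$, so the expected link between accessibility and rank needs a proof.

\begin{theorem}
\label{TheoRank}
Let $h: \X \to \R^q$ be an observable and $T \in (0, +\infty]$. The system is accessible through $h$ in time $T$ if and only if $\rk_T h = q$.
\end{theorem}

We first express the rank in terms of leading forms. In finite dimension, this is the known description of the geometric rank of a morphism by a valuation (see, e.g., \cite{Rond}). We include a proof that works in Banach spaces.

\begin{lemma}
\label{LemmLeading}
Let $H: V \to \R^q$ be an analytic germ of rank $\rho$ with $H(0) = 0$. Let $\mathcal L$ be the set of leading forms of the nonzero germs $\psi \circ H$, where $\psi$ is a polynomial with $\psi(0) = 0$. Then the largest number of algebraically independent elements of $\mathcal L$ is $\rho$.
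\end{lemma}

\begin{proof}
For germs $y = (y_1, \dotsc, y_l)$ and $\phi \in V^l$, set $\mathcal J_\phi(y) = \det(Dy_i(\cdot)\phi_j)_{i, j}$. Polynomials $Q_1, \dotsc, Q_l$ on $V$ are algebraically independent if and only if $\mathcal J_\phi(Q) \neq 0$ for some $\phi$. This follows from the usual Jacobian criterion. Indeed, the relations satisfied on a finite-dimensional subspace form a prime ideal, which decreases as the subspace grows. Chains of prime ideals have bounded length, so one of these ideals is contained in all the others.

Let $y_i = \psi_i \circ H$, $1 \leq i \leq l$, have orders $n_i \geq 1$ and leading forms $Q_i$. Then $\mathcal J_\phi(y)$ has order at least $\sum_i (n_i - 1)$, and its term of that degree is $\mathcal J_\phi(Q)$. If the $Q_i$ are independent, then some $\mathcal J_\phi(y)$ is nonzero, and so $l \leq \rho$.

Conversely, there exist such families with $l = \rho$ and some $\mathcal J_\phi(y) \neq 0$. Choose one that minimizes the nonnegative integer
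\[
\delta(y) = \min_\phi \ord \mathcal J_\phi(y) - \sum_{i=1}^\rho (n_i - 1).
\]
Suppose that $P(Q_1, \dotsc, Q_\rho) = 0$ for a nonzero polynomial $P$. We may take $P$ homogeneous for the weights $n_i$ and of minimal weighted degree $e$. After renumbering, $\partial_1 P \neq 0$, and then $\partial_1 P(Q) \neq 0$ by minimality. Thus $\partial_1 P(y)$ has order $e - n_1$, whereas $P(y)$ has order greater than $e$. Replacing $y_1$ by $P(y)$ multiplies every $\mathcal J_\phi(y)$ by $\partial_1 P(y)$. Hence $P(y) \neq 0$, and $\delta$ changes by $e - \ord P(y) < 0$. This contradicts the choice of $y$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{TheoRank}]
Let $H$ be the restriction of $h \circ E$ to $\U_T$ and let $\rho$ be its rank. If $\rho = q$, then $H$ is a submersion at points arbitrarily close to $0$, which gives accessibility. If $\rho = 0$, then $H = 0$. Assume now that $0 < \rho < q$. We use an auxiliary polynomial, as is customary in transcendence proofs.

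Take algebraically independent $Q_1, \dotsc, Q_\rho \in \mathcal L$, and a point $u$ at which $Q(u) \neq 0$ and $DQ(u)$ is onto. By Euler's identity, $DQ(u)u \neq 0$. So $u$ lies in a subspace $V_0$ of dimension $\rho$ on which $DQ(u)$ is onto, and the $Q_i$ remain independent on $V_0$. By Lemma \ref{LemmLeading}, every $R \in \mathcal L$ satisfies a polynomial relation $\sum_j a_j(Q) R^j = 0$, and we may assume $a_0 \neq 0$ after dividing by a power of $R$. Therefore $R$ does not vanish identically on $V_0$. It follows that $\psi \circ H$ and its restriction to $V_0$ have the same order, for every polynomial $\psi$.

Fix an integer $M \geq 1$. Vanishing to order $MN$ on $V_0$ imposes at most $(MN)^\rho$ linear conditions on $\psi$, while the polynomials of degree at most $N$ form a space of dimension at least $N^q/q!$. For large $N$, there is thus a nonzero $\psi$ of degree at most $N$ with $\ord(\psi \circ H) \geq MN$. We normalize its maximum on the complex unit polydisc to be $1$.

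Let $\varepsilon > 0$ be such that $H$ maps the complex ball of radius $2\varepsilon$ into that polydisc. The Schwarz lemma on complex lines gives $|\psi \circ H| \leq 2^{-MN}$ on the real ball $B$ of radius $\varepsilon$. Suppose that the closure of $H(B)$ contains a cube. Bernstein's bound on the growth of a polynomial outside an interval, applied in each variable, yields $1 \leq C^N 2^{-MN}$, where $C$ depends only on the cube. This is false if $M$ was chosen with $2^M > C$. Hence $H(B)$ is nowhere dense.
\end{proof}

\begin{remark}
Suppose that $h \circ E$ extends analytically to a connected open set $\mathcal D \subset \U_T$ containing $0$. The rank is then the same near every point of $\mathcal D$, and the proof above applies at each of them. Since $\U_T$ is separable, the image of $\mathcal D$ is meager when $\rk_T h < q$. In this situation, nothing is lost by considering only small controls.
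\end{remark}

\section{Response to exponential controls}
\label{SecExp}

In this section we fix a scalar observable $h$, an integer $p \in \N$, and vectors $b_0, \dotsc, b_p \in \R^m$. We write $s = (s_1, \dotsc, s_p)$ and let $\Omega$ be the set of $(s_0, s) \in \mathbb C^{1 + p}$ whose components all have real part greater than $\sigma$. For $(s_0, s) \in \Omega$, the controls $u_i(t) = e^{s_i t} b_i$ belong to the complexification of $\U$. For small $\lambda \in \mathbb C^p$, we linearize along $u_\lambda = \sum_{i=1}^p \lambda_i u_i$ in the direction $u_0$, and we define functions $L_\beta$ on $\Omega$ by
\begin{equation}
\label{DefL}
D(h \circ E)(u_\lambda)\, u_0 = \sum_{\beta \in \N^p} \lambda^\beta L_\beta(s_0, s).
\end{equation}
For $J \in \N$, let $\I_J = \{\alpha \in \N^p \mid |\alpha| \leq J\}$ and $n_J = \#\I_J = \binom{J + p}{p}$, and consider the matrix
\[
\mathbf L_J = \bigl(L_{\alpha - \gamma}(s_0 + \gamma \cdot s, s)\bigr)_{\alpha, \gamma \in \I_J}.
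\]
Testing a system with growing exponentials is a standard way of computing Volterra kernels \cite{Rugh}, and $\mathbf L_J$ is analogous to the harmonic transfer function of a periodic linear system \cite{WH}.

Let $\mathcal E$ be the ring of Laplace transforms of compactly supported distributions on $\R^{1 + p}$. For a compact interval $I$, let $\mathcal E(I)$ consist of the transforms of those supported in $I \times \R^p$. By the Paley--Wiener--Schwartz theorem \cite[Theorem 7.3.1]{Hormander}, an entire function $\Psi$ belongs to $\mathcal E([-a, b])$, with $a, b \geq 0$, if and only if
\begin{equation}
\label{PW}
|\Psi(s_0, s)| \leq C (1 + |s_0| + |s|)^C \exp\bigl(C |\Real s| + a (\Real s_0)_+ + b (\Real s_0)_-\bigr)
\end{equation}
for some $C > 0$. The next proposition is the only place where the total memory enters the proof.

\begin{proposition}
\label{PropMinors}
Let $J \in \N$. There exist an interval $I$ of length $n_J T_\ast$ and a nonzero $\chi \in \mathcal E(I)$ such that, for every minor $M$ of $\mathbf L_J$, the function $\chi M$ extends to an element of $\mathcal E(I)$.
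\end{proposition}

We begin with the trajectory along which we linearize. Write $E(u_\lambda) = \sum_{\alpha \neq 0} \lambda^\alpha \xi_\alpha(s)$. Shifting $u_\lambda$ by $t$ multiplies $\lambda_i$ by $e^{s_i t}$, so \eqref{Invariance} gives
\begin{equation}
\label{Background}
\xi(t) = \sum_{\alpha \neq 0} \lambda^\alpha e^{(\alpha \cdot s) t}\, \xi_\alpha(s).
\end{equation}
We call a Banach-valued function of $s$ \emph{moderate} if it extends to an entire function bounded by $C(1 + |s|)^C e^{C|\Real s|}$ for some $C$. Continuous polynomials of moderate functions are moderate.

\begin{lemma}
\label{LemmBackground}
There exists a moderate scalar function $\Theta(s)$, with no zero on $\Omega$, such that $\Theta \xi_\alpha$ is moderate for every nonzero $\alpha \in \I_J$.
\end{lemma}

\begin{proof}
Set $\mu = \alpha \cdot s$ and identify the coefficients of $\lambda^\alpha$ in the equations.

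For \eqref{Delay}, let $\mathsf e(\mu): \mathbb C^{k + d} \to \X$ send $(Z, X)$ to $(Z, (e^{\mu\theta} X_i)_{i})$. Since $x_t$ consists of segments of one function $x$, \eqref{Background} shows that $\xi_\alpha = \mathsf e(\mu) W$ for some $W \in \mathbb C^{k + d}$. We obtain
\[
\bigl(\diag(\mu \id_k, \id_d) - D_\xi(f, g)(0)\, \mathsf e(\mu)\bigr) W = R.
\]
For \eqref{Hyp}, we obtain the boundary value problem
\[
\mu \xi_\alpha + c\, \xi_\alpha' - D_v F(\cdot, 0, 0)\, \xi_\alpha = R_1, \qquad \xi_\alpha^{\mathrm{in}} - D_v G(0, 0)\, \xi_\alpha^{\mathrm{out}} = R_2.
\]
The right-hand sides are continuous polynomials, independent of $s$, in the $\xi_\gamma$ with $|\gamma| < |\alpha|$.

The matrix of the first problem and the map $\mathsf e(\mu)$ are moderate in $\mu$. So is the propagator of the second problem: since $c$ is real and diagonal, homogeneous solutions satisfy $|(|\xi|^2)'| \leq C(1 + |\Real\mu|)|\xi|^2$. By Cramer's rule, the solution operator is in both cases a moderate function of $\mu$ divided by a moderate determinant. This determinant has no zero with $\Real \mu > \sigma$, by the last assertion of Proposition \ref{PropWellPosed}. The lemma follows by induction on $|\alpha|$.
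\end{proof}

\begin{proof}[Proof of Proposition \ref{PropMinors}]
Replacing $\lambda$ by $\Theta(s)\lambda$ multiplies $\xi_\alpha$ by $\Theta^{|\alpha|}$ and $L_\beta$ by $\Theta^{|\beta|}$. It therefore multiplies each minor of $\mathbf L_J$ by an integer power of $\Theta$. As $\Theta$ does not depend on $s_0$, multiplication by $\Theta$ preserves $\mathcal E(I)$, and a large power of $\Theta$ can be included in $\chi$. We may thus assume that the $\xi_\alpha$, $\alpha \in \I_J$, are moderate.

Set $\mu_\alpha = s_0 + \alpha \cdot s$. For each system, we construct a finite-dimensional space of pairs $(Y, U)$, with $U \in \mathbb C^{\I_J}$, a family $\mathbf r$ of linear forms on this space, and linear forms $O_\alpha$, $\alpha \in \I_J$. They will satisfy, on $\Omega$,
\begin{equation}
\label{Scheme}
(\mathbf r, U) \text{ is a basis of the dual space}, \qquad O = \mathbf L_J U \text{ on } \ker \mathbf r.
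\end{equation}
Let $\chi = \det(\mathbf r, U)$, which is then nonzero. If $M$ is the minor of $\mathbf L_J$ with rows $P$ and columns $P'$, then \eqref{Scheme} gives
\begin{equation}
\label{Bordered}
\chi M = \pm \det\bigl(\mathbf r, (O_\alpha)_{\alpha \in P}, (U_\gamma)_{\gamma \notin P'}\bigr).
\end{equation}
This includes $\chi$ itself, for $P = P' = \emptyset$. It will remain to check \eqref{PW} for the right-hand side.

\medskip\noindent\emph{System \eqref{Delay}.} Along the trajectory \eqref{Background}, each of $D_\xi(f, g)$, $D_u(f, g) b_0$, and $Dh$ is a series in the monomials $\lambda^\beta e^{(\beta \cdot s) t}$. Denote the coefficients by $A_\beta$, $B_\beta$, and $C_\beta$, respectively. For $\beta \in \I_J$ they are moderate functions of $s$, and they do not depend on $s_0$. Take $Y = (Y_\alpha) \in (\mathbb C^{k + d})^{\I_J}$ and set
\[
\mathbf r_\alpha = \diag(\mu_\alpha \id_k, \id_d) Y_\alpha - \sum_{\gamma \in \I_J} \bigl(A_{\alpha - \gamma}\, \mathsf e(\mu_\gamma) Y_\gamma + B_{\alpha - \gamma} U_\gamma\bigr), \qquad O_\alpha = \sum_{\gamma \in \I_J} C_{\alpha - \gamma}\, \mathsf e(\mu_\gamma) Y_\gamma.
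\]
If $U = 0$ and $\mathbf r = 0$, then $Y = 0$ by induction on $|\alpha|$, because the homogeneous problem in Lemma \ref{LemmBackground} has only the zero solution for $\mu = \mu_\alpha$.

By \eqref{Invariance} and \eqref{DefL}, the linearized system responds to the control $\sum_\gamma \lambda^\gamma U_\gamma e^{\mu_\gamma t} b_0$ with a solution of the form $\sum_\alpha \lambda^\alpha e^{\mu_\alpha t} Y_\alpha$, and the coefficient of $\lambda^\alpha$ in its output at time $0$ is $(\mathbf L_J U)_\alpha$ for $\alpha \in \I_J$. Identifying coefficients gives $\mathbf r = 0$ and $O = \mathbf L_J U$. This proves \eqref{Scheme}.

The matrix in \eqref{Bordered} has entire entries. The column of the $i$-th $x$-component of $Y_\gamma$ is bounded by
\[
C(1 + |s_0| + |s|)^C e^{C|\Real s|}\, e^{r_i (\Real s_0)_-}.
\]
All other columns satisfy this bound without its last factor. Taking the product over the columns gives \eqref{PW} with $a = 0$ and $b = n_J T_\ast$.

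\medskip\noindent\emph{System \eqref{Hyp}.} Let now $A_\beta(\zeta)$, $B_\beta(\zeta)$, $\widetilde A_\beta$, $\widetilde B_\beta$, and $C_\beta$ be the coefficients of $D_v F$, $D_u F\, b_0$, $D_v G$, $D_u G\, b_0$, and $Dh$ along \eqref{Background}. We take the space of solutions on $[0, 1]$ of
\begin{equation}
\label{LiftedODE}
c\, Y_\alpha' = -\mu_\alpha Y_\alpha + \sum_{\gamma \in \I_J} \bigl(A_{\alpha - \gamma} Y_\gamma + B_{\alpha - \gamma} U_\gamma\bigr), \qquad U_\alpha' = 0, \qquad \alpha \in \I_J.
\end{equation}
Its dimension is $\ell = (d + 1) n_J$, and we use the values at $\zeta = 0$ as coordinates. Set
\[
\mathbf r_\alpha = Y_\alpha^{\mathrm{in}} - \sum_{\gamma \in \I_J} \bigl(\widetilde A_{\alpha - \gamma} Y_\gamma^{\mathrm{out}} + \widetilde B_{\alpha - \gamma} U_\gamma\bigr), \qquad O_\alpha = \sum_{\gamma \in \I_J} C_{\alpha - \gamma} Y_\gamma.
\]
Then \eqref{Scheme} holds for the same reasons as above, and the determinant in \eqref{Bordered} is entire.

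To estimate it at a point $(s_0, s)$, let $\Gamma = C(1 + |s|)^C e^{C|\Real s|} \geq 1$ bound all the coefficients. Divide the unknowns and the forms of index $\alpha$ by $\Gamma^{|\alpha|}$. This changes the determinant by a fixed power of $\Gamma$, which is harmless for \eqref{PW}, and it divides the coefficients of index $\beta$ by $\Gamma^{|\beta|}$. Those of index $0$ do not depend on $s$. So we may assume that all coefficients are bounded independently of $(s_0, s)$.

The matrix of \eqref{LiftedODE} is then a bounded perturbation of the diagonal matrix with entries $-\mu_\alpha / c_i(\zeta)$ and $0$. Let $\Phi(\zeta', \zeta)$ be the propagator and $\vartheta(\zeta) = \sum_{\alpha, i} (-\Real \mu_\alpha / c_i(\zeta))_+$. On any exterior power, the diagonal part acts by sums of entries taken at distinct positions, and these sums have real part at most $\vartheta$. By Gronwall's lemma, every exterior power of $\Phi(\zeta', \zeta)$, with $\zeta \leq \zeta'$, has Euclidean norm at most $\exp \int_\zeta^{\zeta'} (\vartheta + C)$.

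Each form in \eqref{Bordered} is the integral of $(Y, U)$ against a vector measure of bounded total variation. By multilinearity, it suffices to bound the determinant of the forms $l_j \circ \Phi(\zeta_j, 0)$, where $l_1, \dotsc, l_\ell$ are unit covectors and $\zeta_1 \leq \dots \leq \zeta_\ell$. This determinant is the coefficient of the top-degree form $\Phi(\zeta_1, 0)^\ast \eta_1$, where
\[
\eta_\ell = l_\ell, \qquad \eta_j = l_j \wedge \Phi(\zeta_{j+1}, \zeta_j)^\ast \eta_{j+1}.
\]
Its modulus is therefore at most $\exp \int_0^1 (\vartheta + C)$. Finally,
\[
\int_0^1 \vartheta \leq C|\Real s| + n_J (\Real s_0)_+ \sum_{c_i < 0} \int_0^1 \frac{d\zeta}{|c_i|} + n_J (\Real s_0)_- \sum_{c_i > 0} \int_0^1 \frac{d\zeta}{|c_i|},
\]
which gives \eqref{PW} with $a + b = n_J T_\ast$.
\end{proof}

\section{Minimal time for accessibility}
\label{SecMinTime}

We can now state the main result.

\begin{theorem}
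\label{TheoMain}
Consider \eqref{Delay} under \textnormal{(H1)} or \eqref{Hyp} under \textnormal{(H2)}, started at the equilibrium $0$. Let $T_\ast$ be given by \eqref{Memory} and let $T > T_\ast$.
\begin{enumerate}
\item For every scalar observable $h$, one has $\ord_T h = \ord_\infty h$.
\item For every observable $h$, one has $\rk_T h = \rk_\infty h$.
\item If the system is accessible through an observable $h$ in some time, then it is accessible through $h$ in time $T$.
\end{enumerate}
\end{theorem}

The proof uses a family of valuations on the ring $\mathcal E$. For $a \in \R$, let $w_a(t_0, \dotsc, t_p) = a t_0 + t_1 + \dots + t_p$. For a compactly supported distribution $\kappa$, set
\[
\nu_a(\widehat\kappa) = \min_{\supp \kappa} w_a,
\]
with $\nu_a(0) = +\infty$. The Titchmarsh--Lions theorem of supports \cite[Theorem 4.3.3]{Hormander} states that, for compactly supported $\kappa_1$ and $\kappa_2$, the convex hull of $\supp(\kappa_1 \ast \kappa_2)$ is the sum of the convex hulls of $\supp\kappa_1$ and $\supp\kappa_2$. Hence $\nu_a$ extends to the field of fractions $\mathcal K$ of $\mathcal E$, where it satisfies
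\[
\nu_a(\Psi_1 \Psi_2) = \nu_a(\Psi_1) + \nu_a(\Psi_2), \qquad \nu_a(\Psi_1 + \Psi_2) \geq \min\bigl(\nu_a(\Psi_1), \nu_a(\Psi_2)\bigr).
\]
As for any valuation, the last inequality is an equality when $\nu_a(\Psi_1) \neq \nu_a(\Psi_2)$.

\begin{lemma}
\label{LemmValuation}
The valuations $\nu_a$ have the following properties.
\begin{enumerate}
\item If $\Psi \in \mathcal E(I)$ is nonzero, then $a \mapsto \nu_a(\Psi)$ is concave on $\R$ and its difference quotients belong to $I$.
\item If $\Psi \in \mathcal K$ and $\gamma \in \N^p$, then $\nu_a(\Psi(s_0 + \gamma \cdot s, s)) = \nu_{a + |\gamma|}(\Psi)$.
\item Let $\kappa$ be a distribution supported in $[0, +\infty)^{1 + p}$ such that $e^{-\sigma w_1}\kappa$ is tempered. If $\widehat\kappa$ agrees on $\Omega$ with an element of $\mathcal K$, then $\nu_a(\widehat\kappa) = \min_{\supp\kappa} w_a$ for every $a > 0$.
\end{enumerate}
\end{lemma}

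\begin{proof}
The function in (a) is a minimum of affine functions with slopes in $I$. The substitution in (b) corresponds to the push-forward by the map $(t_0, t) \mapsto (t_0, t + t_0 \gamma)$, and the composition of $w_a$ with this map is $w_{a + |\gamma|}$.

For (c), we may assume that $\kappa \neq 0$. One has $\kappa_1 \ast \kappa = \kappa_2$, where $\kappa_1 \neq 0$ and $\kappa_2$ have compact support. Let $\omega$ be the minimum of $w_a$ on $\supp\kappa$. Since $w_a$ is proper on the orthant, we can write $\kappa = \kappa' + \kappa''$, with $\kappa'$ compactly supported and $w_a \geq \omega + 1$ on $\supp\kappa''$. The minimum of $w_a$ on $\supp(\kappa_1 \ast \kappa')$ is $\nu_a(\widehat\kappa_1) + \omega$, and on $\supp(\kappa_1 \ast \kappa'')$ it is larger by at least $1$. Thus $\nu_a(\widehat\kappa_2) = \nu_a(\widehat\kappa_1) + \omega$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{TheoMain}]
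We start with (a), for which we may assume that $h \circ E \neq 0$. Let $Q$ be the leading form of $h \circ E$ on $\U$ and let $p + 1$ be its degree. We assume that $Q$ vanishes on $\U_T$ for some finite $T > 0$, and we show that $T \leq T_\ast$.

\medskip\noindent\emph{Step 1: the kernels of $Q$.} Let $\widetilde Q$ be the symmetric multilinear form associated with $Q$. For $b = (b_0, \dotsc, b_p)$ made of vectors of the canonical basis of $\R^m$, the Schwartz kernel theorem provides a distribution $\kappa_b$ on $\R^{1 + p}$ such that
\[
\langle \kappa_b, \phi_0 \otimes \dots \otimes \phi_p \rangle = \widetilde Q\bigl(\phi_0(-\,\cdot)\, b_0, \dotsc, \phi_p(-\,\cdot)\, b_p\bigr), \qquad \phi_i \in \mathcal C_c^\infty(\R).
\]
The right-hand side is bounded by $C \prod_i \sup_{t \geq 0} e^{\sigma t}|\phi_i(t)|$. Hence $\kappa_b$ is supported in $[0, +\infty)^{1 + p}$, the distribution $e^{-\sigma w_1}\kappa_b$ is tempered, and $\widehat\kappa_b = \widetilde Q(e^{s_0 \cdot} b_0, \dotsc, e^{s_p \cdot} b_p)$ on $\Omega$.

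Let $S$ be the union of the supports of the $\kappa_b$. It is closed and invariant under permutations of the coordinates. It is nonempty, because restrictions of test functions are dense in $\U$. By polarization, $\widetilde Q$ vanishes on $\U_T^{1 + p}$, so every point of $S$ has a coordinate at least equal to $T$. Set $\omega(a) = \min_S w_a$ for $a > 0$. By symmetry, $\omega(1)$ is attained at a point with $t_0 \geq T$. Evaluating $w_{1/2}$ at that point gives
\begin{equation}
\label{Gap}
\omega(1) - \omega(1/2) \geq T/2.
\end{equation}

\medskip\noindent\emph{Step 2: the first nonzero coefficients $L_\beta$.} Choose $b$ such that $\omega(1/2)$ is attained on $\supp\kappa_b$, and use this $b$ in Section \ref{SecExp}. By Proposition \ref{PropMinors}, all the $L_\beta$ belong to $\mathcal K$. Since $Q$ is the leading form, \eqref{DefL} shows that $L_\beta = 0$ for $|\beta| < p$ and that
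\[
L_\beta = \frac{(p + 1)!}{\beta_1! \dotsm \beta_p!}\, \widetilde Q\bigl(u_0, \underbrace{u_1, \dotsc, u_1}_{\beta_1}, \dotsc, \underbrace{u_p, \dotsc, u_p}_{\beta_p}\bigr) \qquad \text{for } |\beta| = p.
\]
Up to a constant, this is the Laplace transform of the push-forward of some $\kappa_{b'}$ by a linear map that adds up groups of the variables $t_1, \dotsc, t_p$. That map sends the orthant properly into itself and preserves every $w_a$. By Lemma \ref{LemmValuation}(c),
\begin{equation}
\label{Entries}
\nu_a(L_\beta) \geq \omega(a) \qquad \text{for } |\beta| = p \text{ and } a > 0.
\end{equation}
For $a = 1/2$, equality holds when $\beta = (1, \dotsc, 1)$, by the choice of $b$. Let $\beta^\ast$ be the lexicographically largest $\beta$ with $|\beta| = p$ and $\nu_{1/2}(L_\beta) = \omega(1/2)$.

\medskip\noindent\emph{Step 3: a nested family of minors.} Fix $J \in \N$. For $0 \leq j \leq J$, let
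\[
M_j = \det\bigl(L_{\beta^\ast + \alpha - \gamma}(s_0 + \gamma \cdot s, s)\bigr)_{\alpha, \gamma \in \I_j},
\]
which is a minor of $\mathbf L_{J + p}$, and set $M_{-1} = 1$. The entries with $|\alpha| < |\gamma|$ vanish. Hence $M_j = M_{j-1} \Delta_j$, where $\Delta_j$ is the determinant of the block $|\alpha| = |\gamma| = j$. Let $N_j$ be the size of that block. An empty block, which occurs only for $p = 0$, has determinant $1$.

By Lemma \ref{LemmValuation}(b), the valuation $\nu_{a - j}$ of the entry $(\alpha, \gamma)$ of this block is $\nu_a(L_{\beta^\ast + \alpha - \gamma})$. By \eqref{Entries}, it is at least $\omega(a)$ for $a > 0$. For $a = 1/2$, equality holds on the diagonal, and the inequality is strict when $\alpha$ is lexicographically larger than $\gamma$. Every permutation other than the identity uses such an entry. Therefore
\[
\nu_{1/2 - j}(\Delta_j) = N_j\, \omega(1/2), \qquad \nu_{1 - j}(\Delta_j) \geq N_j\, \omega(1).
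\]
In particular $\Delta_j \neq 0$, and \eqref{Gap} yields
\begin{equation}
\label{Gain}
2\bigl(\nu_{1 - j}(\Delta_j) - \nu_{1/2 - j}(\Delta_j)\bigr) \geq N_j T.
\end{equation}

\medskip\noindent\emph{Step 4: summation over $j$.} Let $\chi$ and $I$ be given by Proposition \ref{PropMinors} for $\mathbf L_{J + p}$. For $-1 \leq j \leq J$ and $l \in \mathbb Z$, set
\[
\delta_j(l) = 2\bigl(\nu_{1 - l}(\chi M_j) - \nu_{1/2 - l}(\chi M_j)\bigr).
\]
Each $\chi M_j$ is a nonzero element of $\mathcal E(I)$. By Lemma \ref{LemmValuation}(a), $\delta_j(l)$ belongs to $I$ and is nondecreasing in $l$. Combining this with \eqref{Gain}, we obtain
\[
\delta_j(j) \geq \delta_{j-1}(j) + N_j T \geq \delta_{j-1}(j - 1) + N_j T, \qquad 0 \leq j \leq J.
\]
Since $I$ has length $n_{J + p} T_\ast$, adding these inequalities gives
\[
n_J T \leq \delta_J(J) - \delta_{-1}(-1) \leq n_{J + p} T_\ast.
\]
The ratio $n_{J + p}/n_J$ tends to $1$ as $J \to +\infty$. Hence $T \leq T_\ast$, and (a) is proved.

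\medskip
We turn to (b), with $T > T_\ast$. Let $\rho = \rk_\infty h$. By Lemma \ref{LemmLeading}, there are polynomials $\psi_1, \dotsc, \psi_\rho$ vanishing at $0$ such that the leading forms $Q_i$ of $\psi_i \circ h \circ E$ on $\U$ are algebraically independent. Suppose that their restrictions to $\U_T$ satisfy a nontrivial polynomial relation $P$. We may take $P$ homogeneous for the weights $\deg Q_i$. Then $P(Q_1, \dotsc, Q_\rho)$ is nonzero on $\U$, so it is the leading form of $\widetilde h \circ E$ for the scalar observable $\widetilde h = P(\psi_1 \circ h, \dotsc, \psi_\rho \circ h)$. It vanishes on $\U_T$, which contradicts (a).

The restrictions of the $Q_i$ are thus independent. In particular they are nonzero, so they are the leading forms of the restricted germs. Lemma \ref{LemmLeading}, applied on $\U_T$, gives $\rk_T h \geq \rho$, which proves (b). Finally, (c) follows from (b) and Theorem \ref{TheoRank}.
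\end{proof}

When only the present value of $x$ is to be steered, one delay can be saved.

\begin{corollary}
\label{CoroRelative}
Assume \textnormal{(H1)}. If \eqref{Delay} is relatively accessible in some time, then it is relatively accessible in every time $T > T_\ast - \min_i r_i$. If all the $r_i$ are equal to $r$, this holds for every $T > (d-1) r$, whatever the value of $k$.
\end{corollary}

\begin{proof}
Let $\tau = \min_i r_i$, and consider the observables $h: \xi(t) \mapsto x(t)$ and $\widetilde h: \xi(t) \mapsto x(t - \tau)$. By \eqref{Invariance}, $\widetilde h(E(u)) = h(E(u(\cdot - \tau)))$. The shift $u \mapsto u(\cdot - \tau)$ is a bounded linear map from $\U_{T + \tau}$ onto $\U_T$. Hence $\rk_T h = \rk_{T + \tau} \widetilde h$, and we conclude by Theorems \ref{TheoMain} and \ref{TheoRank}.
\end{proof}

\begin{remark}
Consider the difference equation $x(t) = g(x(t - \Lambda_1), \dotsc, x(t - \Lambda_N), u(t))$. For $u \in \U_T$, the value $x(0)$ is an analytic function of the finitely many vectors $u(-\Lambda \cdot \mathbf n)$ with $\mathbf n \in \N^N$ and $\Lambda \cdot \mathbf n < T$. Keep those with $\Lambda \cdot \mathbf n \leq (d-1)\Lambda_{\max}$ and set the others to zero. By Corollary \ref{CoroRelative}, the equation is relatively accessible in some time if and only if the resulting function has rank $d$. When $g$ is linear, its Jacobian is the controllability matrix of \cite{Mazanti}, and one recovers the bound of \cite[Theorem 5.4]{Mazanti}.
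\end{remark}

Theorem \ref{TheoMain} also shows that a finite horizon suffices to detect invariants and to tell two systems apart.

\begin{corollary}
\label{CoroRelations}
Assume \textnormal{(H1)} or \textnormal{(H2)}, and let $B$ be a small ball centered at $0$ in $\U$.
\begin{enumerate}
\item Let $T > T_\ast$. An analytic function on $\X$ that vanishes on $E(B \cap \U_T)$ vanishes on $E(B)$. In particular, these two sets have the same closed linear span.
\item Consider two systems, both of the form \eqref{Delay} or both of the form \eqref{Hyp}, with total memories $T_\ast$ and $T_\ast'$, each equipped with a scalar observable. If their outputs agree for all small controls in $\U_T$, for one $T > T_\ast + T_\ast'$, then they agree for all small controls in $\U$.
\end{enumerate}
\end{corollary}

\begin{proof}
In (a), the function is an observable $h$ with $\ord_T h = +\infty$, so $\ord_\infty h = +\infty$. The statement on spans follows by the Hahn--Banach theorem. For (b), take a common $\sigma$, drive both systems by the same control, and apply Theorem \ref{TheoMain}(a) to the difference of the outputs.
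\end{proof}

We end with three examples. The first shows that the bounds cannot be lowered, and the other two show that the main assumptions cannot be dropped.

\begin{example}
Given $r_1, \dotsc, r_d > 0$, with $r_d$ the smallest, consider $x_1(t) = u(t)$ and $x_{i+1}(t) = x_i(t - r_i)$ for $1 \leq i < d$. The observable $x_d(t - r_d) = u(t - T_\ast)$ has rank $0$ for $T \leq T_\ast$ and rank $1$ for $T > T_\ast$. The system is relatively accessible exactly when $T > T_\ast - r_d$. Hence the thresholds in Theorem \ref{TheoMain} and Corollary \ref{CoroRelative} are optimal for every choice of the $r_i$, and the inequalities must be strict. For \eqref{Hyp}, the same example is obtained with $F = 0$, $v_1^{\mathrm{in}} = u$, and $v_{i+1}^{\mathrm{in}} = v_i^{\mathrm{out}}$.
\end{example}

\begin{example}
\label{ExplSmooth}
Let $K \geq 1$ be an integer, and let $\varphi \in \mathcal C^\infty(\R)$ vanish on $(-\infty, 0]$ and satisfy $\varphi' > 0$ on $(0, +\infty)$. Consider
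\begin{gather*}
x_1(t) = x_1(t-1) + u(t)^2, \qquad x_2(t) = x_2(t-1) + x_1(t-1), \\
x_3(t) = \varphi\bigl(x_2(t-1) - K x_1(t-1)\bigr),
\end{gather*}
for which $T_\ast = 3$. With $a_j = u(-j)^2$, one finds
\[
x_1(0) = \sum_{j \geq 0} a_j, \qquad x_2(0) = \sum_{j \geq 0} j a_j, \qquad x_3(0) = \varphi\Bigl(\sum_{j \geq 1} (j - 1 - K) a_j\Bigr).
\]
If $T \leq K + 2$, then $x_3(0) = 0$ for all $u \in \U_T$. If $T > K + 2$, let only $a_0$, $a_1$, and $a_{K+2}$ be nonzero. The three sums are independent linear forms in these variables, and the last one is positive when $a_{K+2} > K a_1$. So the system is relatively accessible exactly when $T > K + 2$. Since $K$ is arbitrary, no bound in terms of $T_\ast$ holds for $\mathcal C^\infty$ systems.

The first two equations alone form a polynomial system. For an integer $T$, its reachable values are those with $x_1 \geq 0$ and $0 \leq x_2 \leq (T - 1) x_1$. Thus the reachable sets of an analytic system may keep growing after their rank has stabilized.
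\end{example}

\begin{example}
Let $K \geq 1$ be an integer and consider, for $t \geq 0$, the polynomial system
\begin{gather*}
x_1(t) = x_1(t-1), \qquad x_2(t) = x_2(t-1) + x_1(t-1), \\
x_3(t) = u(t) \prod_{l=0}^{K-1} \bigl(x_2(t-1) - l\, x_1(t-1)\bigr).
\end{gather*}
On $[-1, 0]$, take $x_1(t) = \varepsilon \sin^2(\pi t)$ and $x_2 = x_3 = 0$, with $\varepsilon > 0$. Then $x_2 = j x_1$ on $[j - 1, j]$ for every $j \in \N$. Hence $x_3(t) = 0$ for all $t \leq K$ and all controls, whereas $x_3(t)$ is a nonzero multiple of $u(t)$ for $t \in (K, K + 1)$. Here again $T_\ast = 3$. The bound therefore fails for some initial states arbitrarily close to the equilibrium.
\end{example}

\end{document}
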